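\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Fw}{F_{\mathrm{w}}}
\newcommand{\Fav}{F_{\mathrm{av}}}
\newcommand{\Ffr}{F_{\mathrm{fr}}}
\newcommand{\Fst}{F_{\mathrm{st}}}
\newcommand{\Ls}{L_D^{\star}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

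\title{Risk Ratios for Averaging and Stacking under\\
Weighted Data Selection in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many small models can replace one model trained on all the data? In
weighted data selection, the minimum-norm least-squares learner is trained on
$d+k$ reweighted examples from a dataset in $\R^d\times\R$. For $k<d$ it
cannot always match the full-data optimum. We let the selector train $m$ such
models and merge them. For $k\ge1$, convex combinations have worst-case risk
ratio $\Theta(1+d/(km))$. Affine combinations of models with full-rank
training sets have ratio $\Theta(1+d/(km^2))$, so negative coefficients square
the gain from the ensemble. Both rules are lossless exactly when
$m(k+1)\ge d+1$. If rank-deficient training sets are allowed, an affine
combination of four models, each trained on at most $d+1$ examples, reproduces
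the optimum of every dataset in every dimension. Three models do not suffice
for $d\ge14$. The quadratic law rests on an identity that needs no general
position assumption: the whitened covariance of a volume-sampled interpolant
is the expected orthogonal projection onto the span of a random circuit.
\end{abstract}

\section{Introduction}\label{sec:intro}

A selector inspects a regression dataset in $\R^d\times\R$ and passes $n$
weighted examples to a fixed learner, the minimum-norm empirical risk
minimizer. The worst-case ratio $\Fw(d,n)$ compares the full-data loss of the
result with the optimal loss. \citet{HMSYerm} showed that it is infinite for
$n<d$, equals $d+1$ at $n=d$, and reaches $1$ at $n=2d$. \citet{Zhang} found
the first exact values in between and identified a general obstruction. In a
direct sum of simplex blocks, each example beyond the first $d$ repairs only
one block. At budget $d+k$ this forces a ratio of order at least $d/k$.

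That obstruction concerns a single training run. Different selections repair
different blocks, and their outputs can be merged into one linear predictor.
This suggests the question we study.
\begin{quote}
\emph{If each training run is limited to $d+k$ examples, how much of the loss
can be recovered by merging $m$ runs?}
\end{quote}
We consider \emph{averages}, whose coefficients are nonnegative and sum to
one, and \emph{stacks}, whose coefficients only sum to one. The known
benchmark is the ratio $1+d/m$ for the mean of $m$ volume-sampled
interpolants \citep{DW18}. We show that the rate $1/m$ is optimal for averages
and that stacks beat it.

\paragraph{Contributions.} Call a model \emph{full-rank} if its training
features span the feature space, so that the tie rule plays no role.
\begin{itemize}\setlength{\itemsep}{1pt}
\item \textbf{A quadratic law for stacking.} For all $d,k,m\ge1$, stacks of
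full-rank models have ratio $\Theta(1+d/(km^2))$, while averages have ratio
$\Theta(1+d/(km))$ (Theorems~\ref{thm:fr} and~\ref{thm:av}). The constants are
universal.
\item \textbf{The exact recovery threshold.} Despite this gap, the two rules
become lossless at the same ensemble size, $\lceil(d+1)/(k+1)\rceil$
(Theorem~\ref{thm:threshold}).
\item \textbf{Four models in every dimension.} Once rank-deficient models may
be stacked, four models at budget $d+1$ recover the optimum exactly. Four is
best possible for $d\ge14$. At budget $d$ the corresponding number is $d+1$
(Theorem~\ref{thm:four}).
\end{itemize}

\paragraph{Proof architecture.} Reweighting a fixed selection moves its output
inside an affine flat. Two nearby outputs, taken with large coefficients of
opposite signs, generate any point or direction of that flat. For the
quadratic law, half of the models generate a large subspace of directions. The
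other half average independent unbiased estimates, and the first half cancels
the part of their error that lies in this subspace. A covariance identity
makes the two halves cooperate. It shows that as long as much variance remains
outside the subspace, two more models can enlarge the subspace by many
dimensions. Each half gains a factor of order $m$. For the four-model theorem,
we split a positive basis of the gradients into two small balanced parts and
spend two models on each.

\paragraph{Reading guide.} Section~\ref{sec:setting} states the results and
Section~\ref{sec:prelim} collects tools. Section~\ref{sec:structure} proves
the quadratic upper bound and Appendix~\ref{app:three} rules out three models.
The remaining claims are proved in Section~\ref{sec:proofs}.

\section{Setting and main results}\label{sec:setting}

Let $D=\{(x_i,y_i)\}_{i=1}^N$ be a finite multiset in $\R^d\times\R$. Write
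$r_i(w)=y_i-\ip{w}{x_i}$, $L_D(w)=\frac1N\sum_ir_i(w)^2$ and
$\Ls=\min_wL_D(w)$. A \emph{model at budget $n$} is the minimizer of least
Euclidean norm of an objective $\sum_{i\in S}\alpha_ir_i(w)^2$ with
$1\le|S|\le n$ and $\alpha_i>0$. It is \emph{full-rank} if the features in $S$
span the same space as all the features. A \emph{stack} of models
$w_1,\dots,w_m$ is a vector $\bar w=\sum_t\lambda_tw_t$ with
$\sum_t\lambda_t=1$. It is an \emph{average} if all $\lambda_t\ge0$. Define
\[
\Fst(d,n,m)=\sup_D\ \frac{\inf_{\bar w}L_D(\bar w)}{\Ls},
\]
where $\bar w$ ranges over stacks of $m$ models at budget $n$, and $0/0=1$.
Define $\Ffr$ in the same way for stacks of full-rank models, and $\Fav$ for
averages of arbitrary models. The selections, weights and coefficients may all
depend on $D$. Throughout,
\[
n=d+k,\qquad k\ge0,\qquad m_0=\Bigl\lceil\frac{d+1}{k+1}\Bigr\rceil .
\]

\paragraph{Risk ratios.}

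\begin{theorem}[full-rank stacking]\label{thm:fr}
For all $d,k,m\ge1$,
\[
\max\Bigl\{1,\ \frac{d}{4km^2}\Bigr\}\ \le\ \Ffr(d,d+k,m)\ \le\
1+\frac{25\,d}{km^2}.
\]
\end{theorem}

\begin{theorem}[averaging]\label{thm:av}
For all $d,k,m\ge1$,
\[
\max\Bigl\{1,\ \frac{4d}{27km}\Bigr\}\ \le\ \Fav(d,d+k,m)\ \le\
\max\Bigl\{1,\ \frac{m_0}{m}\Bigr\}.
\]
At $k=0$ we have $\Fav(d,d,m)=\Ffr(d,d,m)=\max\{1,(d+1)/m\}$.
\end{theorem}

For full-rank models, negative coefficients therefore bring no worst-case gain
at budget $d$. One further example per model changes the rate from $d/m$ to
$d/m^2$.

\paragraph{Exact recovery.}

\begin{theorem}[threshold]\label{thm:threshold}
For all $d,m\ge1$ and $k\ge0$,
\[
\Fav(d,d+k,m)=1\iff\Ffr(d,d+k,m)=1\iff m(k+1)\ge d+1 .
\]
\end{theorem}

\begin{theorem}[four models]\label{thm:four}
For every dataset in $\R^d\times\R$, some stack of four models at budget $d+1$
has loss exactly $\Ls$. Neither parameter can be lowered in general:
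$\Fst(d,d+k,3)>1$ whenever $d\ge5k+9$, and $\Fst(d,d,m)=1$ if and only if
$m\ge d+1$.
\end{theorem}

\begin{table}[htbp]
\caption{Worst-case number of models needed at budget $d+k$, for $k\ge1$ and
$d\ge5k+9$.}
\begin{center}
\begin{tabular}{lcc}
\toprule
Merging rule & Ratio at most $2$ & Ratio $1$\\
\midrule
Average & $\Theta(d/k)$ & $\lceil(d+1)/(k+1)\rceil$\\
Stack of full-rank models & $\Theta(\sqrt{d/k})$ & $\lceil(d+1)/(k+1)\rceil$\\
Stack of arbitrary models & at most $4$ & $4$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Preliminaries and tools}\label{sec:prelim}

\paragraph{Whitening.} All models lie in the span of the features, and our
upper bounds are nondecreasing in $d$ for fixed $k$ and $m$. If all features
vanish, or if $\Ls=0$, one full-rank model is optimal. In the upper bounds we
may therefore assume that the features span $\R^d$ and that $\Ls>0$. Let
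$w^\star$ be the optimum, let $H=\sum_ix_ix_i^\top$, and put
\[
\xi_i=H^{-1/2}x_i,\qquad \eta_i=\frac{r_i(w^\star)}{\sqrt{N\Ls}},\qquad
q=\frac{H^{1/2}(w-w^\star)}{\sqrt{N\Ls}} .
\]
The definitions and the normal equations give
\begin{equation}\label{eq:white}
\sum_i\xi_i\xi_i^\top=I_d,\qquad\sum_i\eta_i\xi_i=0,\qquad\sum_i\eta_i^2=1 .
\end{equation}
We call such a family a \emph{whitened system} and write
$r_i(q)=\eta_i-\ip{q}{\xi_i}$. The risk ratio of $q$ is
$\sum_ir_i(q)^2=1+\norm q^2$. The map $w\mapsto q$ preserves full-rank models,
stacks and averages. Rank-deficient models are always treated in the original
coordinates. We write $\Pi_P$ for the orthogonal projection onto a subspace
$P$, and $X$ for the matrix with rows $\xi_i^\top$.

\paragraph{Balanced sets.} A set $S$ of examples is \emph{balanced at $w$} if
$r_i(w)\ne0$ for all $i\in S$ and $\sum_{i\in S}\beta_ir_i(w)x_i=0$ for some
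$\beta_i>0$. The empty set is balanced. The condition depends only on the
signs of the residuals, so it is open in $w$. If it holds, every vector in the
span of the $r_i(w)x_i$, $i\in S$, is a strictly positive combination of them.

\begin{lemma}[two models generate a flat]\label{lem:pair}
Let $S$ and $I$ be disjoint and not both empty, and let
\[
\mathcal A=\bigl\{w\in\spn\{x_i:i\in S\cup I\}:\ r_i(w)=0\text{ for }i\in I\bigr\}.
\]
Suppose that $S$ is balanced at some $w_0\in\mathcal A$. For every
$a\in\mathcal A$, $u\in\mathcal A-w_0$ and $\lambda\in\R$, there are models
$w_1,w_2$ trained on $S\cup I$ and coefficients with
$\lambda_1+\lambda_2=\lambda$ such that $\lambda a+u=\lambda_1w_1+\lambda_2w_2$.
\end{lemma}

\begin{proof}
Let $w\in\mathcal A$ be close to $w_0$. Give $i\in S$ the positive weight
$\beta_ir_i(w_0)/r_i(w)$, and give $i\in I$ weight $1$. Then $w$ is stationary
and lies in the span of the selected features, so it is the model. Now write
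$\lambda a+u=\lambda w_0+v$ with $v\in\mathcal A-w_0$. This equals
$(\lambda-c)w_0+c(w_0+v/c)$, and we take $c$ large.
\end{proof}

\paragraph{Volume sampling.} Let $A$ be an $N\times e$ matrix with orthonormal
columns. A \emph{volume sample} is a set $B$ of $e$ rows drawn with
probability $\det(A_B)^2$. Cramer's rule and the Cauchy--Binet formula give
the known identity \citep{BT90,DW18}
\begin{equation}\label{eq:unbiased}
\E\,A_B^{-1}b_B=A^\top b\qquad\text{for every }b\in\R^N .
\end{equation}

\paragraph{Splitting into faces.} For a subspace $L\subseteq\R^N$ and $z\in L$,
let $L_z=\{v\in L:\supp v\subseteq\supp z\}$ and $\delta(z)=\dim L_z$. If
$z\ge0$, then $\delta(z)$ is the dimension of the smallest face of the cone
$L\cap\R^N_+$ containing $z$. The next lemma is the conic form of a
Carath\'eodory theorem for faces due to \citet{DMT91}; see also \citet{LS13}.
We include a proof.

\begin{lemma}[face splitting]\label{lem:split}
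Let $z\in L\cap\R^N_+$, and let $a,b\ge0$ be integers with $a+b\ge\delta(z)$.
Then $z=v+v'$ with $v,v'\in L\cap\R^N_+$, $\delta(v)\le a$ and
$\delta(v')\le b$.
\end{lemma}

\begin{proof}
Consider the polytope $\{v\in L:0\le v\le z\}$. Its smallest face through $v$
has direction space $L_v\cap L_{z-v}$, and both subspaces lie in $L_z$. On the
union of its vertices and edges we thus have
$\delta(v)+\delta(z-v)\le a+b+1$. This connected set is covered by
$\{\delta(v)\le a\}$ and $\{\delta(z-v)\le b\}$. Both sets are closed, since
supports can only shrink in a limit. The first contains the vertex $0$ and the
second contains the vertex $z$. Hence they meet.
\end{proof}

\section{Proofs and constructions}\label{sec:proofs}

\paragraph{Upper bound for averages.} We show, for every $k\ge0$, that
\begin{equation}\label{eq:avub}
\Fav(d,d+k,m),\ \Ffr(d,d+k,m)\ \le\ \max\{1,m_0/m\}.
\end{equation}
Whiten, and let $J=\{i:\eta_i\ne0\}$ and
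$Y=\{q:\ip q{\xi_i}=0\text{ for }i\notin J\}$. The affine map
$z(q)=(r_i(q)/\eta_i)_{i\in J}$ is injective on $Y$. For $q\in Y$,
\begin{equation}\label{eq:z}
\sum_{i\in J}\eta_i^2z_i(q)=1,\qquad
\sum_{i\in J}\eta_i^2z_i(q)^2=1+\norm q^2 .
\end{equation}
Thus $K=\{q\in Y:z(q)\ge0\}$ is a polytope containing $0$. With
$L=\spn z(Y)$, the cone $L\cap\R^J_+$ is the cone over $z(K)$, and
$\dim L\le d+1$.

\emph{Points in faces of dimension at most $k$ are limits of full-rank
models.} Let $q$ lie in the relative interior of a face of $K$ of dimension
$e\le k$. The examples interpolated by $q$ have features spanning a space $P$
of dimension $d-e$. Choose a basis $I$ among them. For every other example,
$r_i(q)$ has the sign of $\eta_i$. Projecting \eqref{eq:white} onto $P^\perp$
shows that the vectors $r_i(q)\Pi_{P^\perp}\xi_i$ of these other examples
positively span $P^\perp$. Some set $S$ of at most $2e$ of them already does
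\citep{Davis}. Hence
\[
\sum_{i\in S}\beta_ir_i(q)\xi_i=\sum_{i\in I}c_i\xi_i
\]
for some $\beta_i>0$ and real $c_i$. Let $q_\varepsilon\in q+P$ have residuals
$-\varepsilon c_i$ on $I$, so that $q_\varepsilon\to q$ as
$\varepsilon\downarrow0$. It is stationary for the weights $1/\varepsilon$ on
$I$ and $\beta_ir_i(q)/r_i(q_\varepsilon)$ on $S$, which are positive for
small $\varepsilon$. The selection has full rank and at most $d+e$ examples.

\emph{The average.} Repeated use of Lemma~\ref{lem:split} writes
$\one=z(0)=\sum_{t\le m_0}\lambda_tz(q_t)$, where $\lambda_t\ge0$ and each
$q_t$ lies in a face of $K$ of dimension at most $k$. By \eqref{eq:z},
$\sum_t\lambda_t=1$. For $m\le m_0$, keep the $m$ largest coefficients, whose
sum is at least $m/m_0$, and renormalize. The resulting average $\bar q$
satisfies $0\le z_i(\bar q)\le m_0/m$. By \eqref{eq:z} its ratio is at most
$m_0/m$. The case $m>m_0$ follows by repeating models. This proves
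\eqref{eq:avub}.

\paragraph{Four models suffice.} We work in the original coordinates. Let
$g_i=r_i(w^\star)x_i$, $V=\spn\{g_i\}$ and $v=\dim V$. Since $\sum_ig_i=0$,
the $g_i$ positively span $V$. Let $B$ be an inclusion-minimal set of indices
with this property, and write $|B|=v+j$. Choose a set $I$ of $d-v$ examples
whose features span $\R^d$ modulo $V$. Their residuals at $w^\star$ vanish,
because their features lie outside $V$. The set $B$ is balanced at $w^\star$.
So if $j\le1$, then $w^\star$ is itself a model on $B\cup I$. Assume $j\ge2$.

The nonnegative dependences of $(g_i)_{i\in B}$ form a cone of dimension $j$.
The supports of its faces are the subsets of $B$ that are balanced at
$w^\star$. The face with support $S$ has dimension
$|S|-\dim\spn\{g_i:i\in S\}$. Passing from a face to a face of one higher
dimension containing it adds at least two indices. Indeed, if it added only
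the index $i$, then $g_i$ would lie in the span of the smaller support. It
would then lie in its positive span, contrary to the minimality of $B$. A face
of dimension $e$ therefore has support of size at most
\[
|B|-2(j-e)=v-j+2e .
\]
Apply Lemma~\ref{lem:split} to a strictly positive dependence, with
$a=b=\lceil j/2\rceil$. We obtain sets $S_1\cup S_2=B$, balanced at $w^\star$,
with $|S_t|\le v+1$. Both are nonempty, and $|S_t\cup I|\le d+1$.

Let $P_t$ be the span of the features in $S_t\cup I$, and let $P$ be the span
of those in $I$. The point $\Pi_{P_t}w^\star$ has the same residuals as
$w^\star$ on $S_t\cup I$. So Lemma~\ref{lem:pair} applies to the flat
\[
\mathcal A_t=\Pi_Pw^\star+(P_t\cap P^\perp).
\]
Since $P\subseteq P_t$ and $P_1+P_2=\R^d$, we can write
$w^\star=(\Pi_Pw^\star+u_1)+u_2$ with $u_t\in P_t\cap P^\perp$. Use the lemma
with $\lambda=1$ for the first summand and with $\lambda=0$ for the second.
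This expresses $w^\star$ as a stack of four models.

\paragraph{Construction for Theorems~\ref{thm:fr} and~\ref{thm:av}.} We use
simplex blocks as in \citet{Zhang}. A large shift alone does not dispose of
rank-deficient models here, because they can enter an average with small
coefficients. We choose the shift so as to control the signs of their
residuals.

Fix $1\le s\le d$ and $M>0$, and let $b=\lfloor d/s\rfloor$. Take $s$ disjoint
blocks of $b$ coordinates. In each block put $\omega_i=w_i-M(b+1-i)$ for
$1\le i\le b$, with the conventions $\omega_0=1$ and $\omega_{b+1}=0$. The
block has $b+1$ examples, whose residuals are the affine functions
\[
p_i(w)=\omega_i-\omega_{i+1}\quad(0\le i\le b),\qquad\text{so that }\sum_ip_i=1 .
\]
Each leftover coordinate carries one example, with residual $\omega_l=w_l-M$.
At the optimum, the residual vector $p^{(j)}$ of each block $j$ is uniform.
Hence
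\begin{equation}\label{eq:block}
\frac{L_D(w)}{\Ls}\ \ge\ \frac{b+1}{s}\sum_{j=1}^s\norm{p^{(j)}(w)}^2 .
\end{equation}
Training separates across blocks. In one block a model has one of three forms.
\begin{itemize}\setlength{\itemsep}{1pt}
\item It keeps all examples, and we say that it \emph{completes} the block.
Then $p_i\propto1/\alpha_i$ is a probability vector.
\item It omits one example. Then $p$ is a standard basis vector.
\item It omits at least two. The selected residuals vanish, so $\omega$ is
constant on the runs into which the omitted examples cut $\{0,\dots,b+1\}$. It
is $1$ on the first run and $0$ on the last. On each other run the tie rule
makes it the mean of $-M(b+1-i)$. These values are at most $-M$ and increase
from run to run. Thus $p$ has exactly one positive entry.
\end{itemize}
A full-rank model at budget $d+k$ completes at most $k$ blocks.

\emph{Full-rank stacks.} At least $s-mk$ blocks are completed by no model. In
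such a block, $p(\bar w)$ sums to $1$ and has at most $m$ nonzero entries, so
$\norm{p(\bar w)}^2\ge1/m$. By \eqref{eq:block},
\begin{equation}\label{eq:frlb}
\Ffr(d,d+k,m)\ \ge\ \Bigl(1-\frac{mk}s\Bigr)\frac{b+1}m .
\end{equation}

\emph{Averages.} Let $s>k$. It suffices to consider averages of ratio at most
$d+1$. For these, the $d$ shifted coordinates $\omega$ are bounded
independently of $M$. Their sum is at most $d$ for every model, and at most
$d-M$ for a rank-deficient one. Hence the rank-deficient models have total
coefficient $O(1/M)$.

Let $\gamma_j$ be the total coefficient of the models that do not complete
block $j$. Then $\frac1s\sum_j\gamma_j\ge1-k/s-O(1/M)$. The positive entries
of these models occupy a set $T_j$ of at most $m$ positions in the block. The
residuals on $T_j$ sum to at least $1$ for each of these models, and to at
least $0$ for every other model. Cauchy--Schwarz gives
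$\norm{p^{(j)}(\bar w)}^2\ge\gamma_j^2/m$. Using convexity in
\eqref{eq:block} and letting $M\to\infty$, we get
\begin{equation}\label{eq:avlb}
\Fav(d,d+k,m)\ \ge\ \Bigl(1-\frac ks\Bigr)^2\,\frac{b+1}m .
\end{equation}

For $k\ge1$, take $s=2mk$ in \eqref{eq:frlb} and $s=3k$ in \eqref{eq:avlb},
and use $b+1\ge d/s$. If the chosen $s$ exceeds $d$, the claimed lower bound
is just $1$. For $k=0$, the choice $s=1$ gives $(d+1)/m$ in both cases. With
\eqref{eq:avub}, this proves Theorem~\ref{thm:av} and the lower bound in
Theorem~\ref{thm:fr}.

\emph{Arbitrary stacks at budget $d$.} Take $s=1$ and multiply example $i$ by
$\theta_i^{-1/2}$, where $\theta$ is a positive probability vector. The
optimum becomes $p=\theta$. The models at budget $d$ are minimum-norm
interpolants, and they form a finite set independent of $\theta$. A generic
$\theta$ avoids the affine hull of every $d$ of them. With \eqref{eq:avub},
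this proves the last claim of Theorem~\ref{thm:four}.

\paragraph{Proof of Theorem~\ref{thm:threshold}.} Sufficiency is
\eqref{eq:avub}. For necessity we use a family of \emph{axis datasets}. Fix a
positive definite matrix $Q$, a shift $M>0$ and $\theta\in(0,1)^d$. Put
$\tau=Q^{-1/2}w-MQ^{-1}\one$, so that
$\norm w^2=\tau^\top Q\tau+2M\one^\top\tau$ up to an additive constant.
Coordinate $j$ carries two examples, with losses $(1-\theta_j)\tau_j^2$ and
$\theta_j(\tau_j-1)^2$. The optimum is $\tau=\theta$.

Given a selection, let $Z$ and $J$ be the sets of coordinates with no and with
two selected examples. Then $|J|\le k+|Z|$. The model has $\tau_j\in[0,1]$ off
$Z$ and $\tau_j\in\{0,1\}$ off $Z\cup J$. The tie rule gives
\begin{equation}\label{eq:axis}
(Q\tau)_Z=-M\one,\qquad\text{and hence}\qquad\tau=-Mu_Z+O(1).
\end{equation}
Here $u_Z$ is the vector supported on $Z$ with $(Qu_Z)_Z=\one$, and the error
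is bounded independently of $M$. A full-rank model lies in a face of $[0,1]^d$
of dimension at most $k$.

Now let $Q=I_d$, so that $u_Z=\one_Z$, and suppose $m(k+1)\le d$. Consider the
finitely many flats
\[
\aff(G_1\cup\dots\cup G_l)+\spn\{\one_{Z_1},\dots,\one_{Z_{m-l}}\},
\qquad1\le l\le m,
\]
where the $G_t$ are faces of the cube of dimension at most $k$. Each flat has
dimension at most $m(k+1)-1<d$. Choose $\theta$ outside their union
$\mathcal Y$, which is closed. All full-rank stacks lie in $\mathcal Y$, so
$\Ffr>1$. Next, take an average within distance $1$ of $\theta$. Summing its
coordinates shows that its rank-deficient models have total coefficient
$O(1/M)$. By \eqref{eq:axis} the average is within $O(1/M)$ of $\mathcal Y$.
For a large fixed $M$, all averages thus stay a positive distance from
$\theta$. Hence $\Fav>1$.

\begin{remark}[equal coefficients]
If all coefficients must equal $1/m$, the worst-case ratio is $1$ exactly when
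$mk\ge d$. \citet{Dobbins} proved that every point of an $mk$-dimensional
polytope is the barycenter of $m$ points in its $k$-faces. Applying this to
the product of $K$ with a cube gives sufficiency. Conversely, on an axis
dataset with $Q=I_d$ and $M$ large, a mean near $\theta$ uses only full-rank
models. Such means lie in finitely many flats of dimension at most $mk$.
\end{remark}

\section{Structural results}\label{sec:structure}

This section proves the upper bound in Theorem~\ref{thm:fr}. Fix a whitened
system.

\paragraph{The covariance of volume sampling.} A \emph{circuit} is a minimal
set $C$ of examples with linearly dependent features. Its dependence
$\sum_{i\in C}h_i\xi_i=0$ is unique up to scale and has no zero coefficient.
The circuit is \emph{inconsistent} if $\sum_{i\in C}h_i\eta_i\ne0$. Write
$P_C=\spn\{\xi_i:i\in C\}$.

Let $\hat X$ have rows $\hat\xi_i=(\xi_i,\eta_i)$. Its $d+1$ columns are
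orthonormal. If $|T|=d+1$ and $\hat X_T$ is invertible, then $X_T$ has rank
$d$. So $T$ contains exactly one circuit $C(T)$, and this circuit is
inconsistent.

\begin{theorem}[circuit covariance identity]\label{thm:cov}
Let $B$ and $T$ be volume samples of $X$ and $\hat X$, and let
$q_B=X_B^{-1}\eta_B$. Then
\[
\E\,q_B=0,\qquad \E\,q_Bq_B^\top=\E\,\Pi_{P_{C(T)}} .
\]
\end{theorem}

\begin{proof}
The first claim is \eqref{eq:unbiased}. For the second, put
$\hat q_B=(q_B,-1)$, which is orthogonal to $\hat\xi_i$ for $i\in B$. For
$i\notin B$ and $T=B\cup\{i\}$, a column operation gives
\[
\det(\hat X_T)^2=\det(X_B)^2\,\ip{\hat\xi_i}{\hat q_B}^2 .
\]
The pairs $(B,i)$ with $X_B$ invertible and $\ip{\hat\xi_i}{\hat q_B}\ne0$
therefore correspond to the pairs $(T,i)$ with $\hat X_T$ invertible and
$i\in C(T)$. For such a pair, $\hat q_B/\ip{\hat\xi_i}{\hat q_B}$ is the
column $\hat X_T^{-1}e_i$. Expanding
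$\hat q_B^\top=\sum_i\ip{\hat\xi_i}{\hat q_B}\hat\xi_i^\top$ now yields
\[
\E\,\hat q_B\hat q_B^\top=\E\,R_T,\qquad
R_T=\sum_{i\in C(T)}\hat X_T^{-1}e_i\,\hat\xi_i^\top .
\]
The vector $R_Tu$ is characterized by two properties. It has the same inner
product as $u$ with $\hat\xi_i$ for $i\in C(T)$, and it is orthogonal to
$\hat\xi_i$ for $i\in T\setminus C(T)$.

Condition on $C(T)=C$, which is the event $T\supseteq C$. The vectors
$\hat\xi_i$, $i\in C$, form a basis of $\hat P=P_C\oplus\R$. Let the columns
of $A$ be an orthonormal basis of $P_C^\perp$. Then $\det(\hat X_{C\cup I})^2$
is a fixed multiple of $\det(X_IA)^2$. So $I=T\setminus C$ is a volume sample
of $XA$. If $u\perp\hat P$, then $R_Tu=0$. If $u\in\hat P$, then
\[
R_Tu=u-(Av,0),\qquad\text{where } X_IAv=\hat X_Iu .
\]
By \eqref{eq:unbiased}, the conditional mean of $v$ is
$A^\top X^\top\hat Xu=(A^\top\ 0)\,u=0$. Hence
$\E[R_T\mid C(T)=C]=\Pi_{\hat P}$. Take expectations and keep the upper left
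$d\times d$ block.
\end{proof}

\paragraph{Quotients and reachable flats.} The \emph{quotient} by a subspace
$P$ is the whitened system $(\Pi_{P^\perp}\xi_i,\eta_i)$ in $P^\perp$. A
\emph{quotient basis} is a set $I$ whose projected features form a basis of
$P^\perp$. Let $q_I\in P^\perp$ be its interpolant, and let
$U_I=\ker X_I$. Then $\dim U_I=\dim P$, and $q_I+U_I$ is the set of all points
that interpolate $I$. If $P=\R^d$, we take $I=\emptyset$ and $q_I=0$.

\begin{definition}
A subspace $P$ has \emph{surplus at most $j$} if it is spanned by the features
of a set $S$ that is balanced at some point and has $|S|\le\dim P+j$.
\end{definition}

The balancing point need not be the optimum. This freedom lets us use circuits
with arbitrary sign patterns.

\begin{lemma}[circuit extension]\label{lem:extend}
Let $P$ have surplus at most $j$.
\begin{enumerate}
\item If $C$ is an inconsistent circuit of the quotient by $P$ and $|C|\ge2$,
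then $P+\spn\{\xi_i:i\in C\}$ has surplus at most $j+1$.
\item For every quotient basis $I$, every $u\in U_I$ and every $\lambda\in\R$,
the vector $\lambda q_I+u$ is a combination of two full-rank models at budget
$d+j$, with coefficients summing to $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ witness the surplus of $P$. The points at which $S$ is balanced form a
nonempty open set that is invariant under translation by $P^\perp$.

(1) Let $h$ be the dependence of $C$ in the quotient, so that
$f=\sum_{i\in C}h_i\xi_i\in P$. The affine function
\[
c(q)=\sum_{i\in C}h_ir_i(q)=\sum_{i\in C}h_i\eta_i-\ip qf
\]
is nonzero at $q=0$. Hence $S$ is balanced at some $q$ with $c(q)\ne0$.
Translations by $P^\perp$ change the residuals on $C$ by arbitrary vectors
orthogonal to $h$. So we may arrange $r_i(q)=c(q)h_i/\norm h^2$ for $i\in C$.
These residuals are nonzero, and $\sum_{i\in C}r_i(q)\xi_i$ is a multiple of
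$f$. A strictly positive combination of the $r_i(q)\xi_i$, $i\in S$, cancels
it. Thus $S\cup C$ is balanced at $q$. The size has grown by $|C|$ and the
dimension by $|C|-1$.

(2) Translate a balancing point by $P^\perp$ until it interpolates $I$. The
set $S\cup I$ has full rank and at most $d+j$ elements. Apply
Lemma~\ref{lem:pair} with $\mathcal A=q_I+U_I$.
\end{proof}

Stacking gives access to the directions $U_I$, which in general differ from
$P$. For a suitable $I$ they add at least as many dimensions as $P$ would.

\begin{lemma}[transversal basis]\label{lem:trans}
For all subspaces $P$ and $W$, the quotient by $P$ has a basis $I$ with
$\dim(W+U_I)\ge\dim(W+P)$.
\end{lemma}

\begin{proof}
Let $W_0$ be a complement of $W\cap P$ in $W$. Extend it to a complement $W'$
of $P$ in $\R^d$. Let the columns of $A$ and $A'$ be bases of $P^\perp$ and
$W'$. Since $X^\top X=I_d$, Cauchy--Binet gives
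\[
0\ne\det(A^\top A')=\sum_I\det(X_IA)\det(X_IA').
\]
Choose a nonzero term. Then $I$ is a quotient basis and $U_I\cap W'=\{0\}$. So
$\dim(W+U_I)\ge\dim W_0+\dim P=\dim(W+P)$.
\end{proof}

\paragraph{Small variance or many new directions.}

\begin{lemma}[dichotomy]\label{lem:dich}
Let $W$ be a subspace, $k\ge1$ and $\rho>0$. Some subspace $P$ of surplus at
most $k$ has one of the following properties.
\begin{enumerate}
\item[(a)] A volume sample $I$ of the quotient by $P$ satisfies
$\E\norm{\Pi_{W^\perp}q_I}^2\le\rho$.
\item[(b)] Some quotient basis $I$ satisfies $\dim(W+U_I)>\dim W+k\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $P_0=\{0\}$. Suppose that $P_j$ has surplus at most $j<k$ and fails
(a). Apply Theorem~\ref{thm:cov} to the quotient by $P_j$. It gives an
inconsistent circuit whose projected features span a subspace
$G\subseteq P_j^\perp$ with $\tr(\Pi_{W^\perp}\Pi_G)>\rho$. In particular
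$G\ne\{0\}$. By Lemma~\ref{lem:extend}(1), $P_{j+1}=P_j+G$ has surplus at most
$j+1$. The sum is orthogonal, so $\Pi_{P_{j+1}}=\Pi_{P_j}+\Pi_G$.

If (a) fails $k$ times, then $\tr(\Pi_{W^\perp}\Pi_{P_k})>k\rho$. The matrix
$\Pi_{W^\perp}\Pi_{P_k}\Pi_{W^\perp}$ has eigenvalues in $[0,1]$ and rank
$\dim(W+P_k)-\dim W$. This rank therefore exceeds $k\rho$, and
Lemma~\ref{lem:trans} gives (b) for $P_k$.
\end{proof}

\paragraph{Proof of the upper bound in Theorem~\ref{thm:fr}.} We show that for
all integers $a,b\ge1$,
\begin{equation}\label{eq:ab}
\Ffr(d,\,d+k,\,2a+2b)\ \le\ 1+\frac{d}{(ak+1)\,b}.
\end{equation}
Put $\rho=d/(ak+1)$ and start with $W=\{0\}$. As long as no subspace of
surplus at most $k$ satisfies (a), replace $W$ by the subspace $W+U_I$
from~(b). After $a$ replacements we would have $\dim W^\perp<d-ak\rho=\rho$.
Then $P=\{0\}$ satisfies (a), because Theorem~\ref{thm:cov} bounds the
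covariance by $I_d$. So the process ends with a subspace $P$ satisfying (a),
and with $W$ a sum of at most $a$ spaces $U_I$. Each of these comes from a
subspace of surplus at most $k$.

Draw independent volume samples $I_1,\dots,I_b$ of the quotient by $P$, and let
$\bar q=\frac1b\sum_tq_{I_t}$. The summands have mean zero, so
$\E\norm{\Pi_{W^\perp}\bar q}^2\le\rho/b$. Fix an outcome that meets this
bound. We have
\[
\Pi_{W^\perp}\bar q=\sum_{t=1}^b\frac1b\,q_{I_t}-\Pi_W\bar q ,
\]
and $-\Pi_W\bar q$ is a sum of at most $a$ vectors, one from each space $U_I$.
Apply Lemma~\ref{lem:extend}(2) with $\lambda=1/b$ to the first $b$ terms and
with $\lambda=0$ to the others. This writes $\Pi_{W^\perp}\bar q$ as a stack
of at most $2a+2b$ full-rank models, and proves \eqref{eq:ab}.

For $m\ge4$, let $l=\lfloor m/2\rfloor$, $a=\lfloor l/2\rfloor$ and
$b=\lceil l/2\rceil$. Then $25ab\ge(2l+1)^2\ge m^2$. This is immediate for
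$l=2$, and follows from $ab\ge(l^2-1)/4$ for $l\ge3$. For $m\le3$,
\eqref{eq:avub} gives the bound $m_0\le1+d/k\le1+9d/(km^2)$. \qed

\section{Related work}\label{sec:related}

The single-model problem is due to \citet{HMSYerm,HMSYopen}. \citet{Zhang}
determines $\Fw$ at budget $2d-1$ and in three further cells, and conjectures
that simplex blocks are always extremal. \citet{LiuWang} confirm this for
$\lceil3d/2\rceil\le n<2d$ and at $(d,n)=(5,6)$. \citet{ZhangVector} treats
vector-valued labels. We borrow several ideas from these papers. The block and
axis datasets adapt those of \citet{Zhang}, and the reweighting in
Lemma~\ref{lem:pair} is the device behind that paper's sign-cone lemma.
Lemma~\ref{lem:extend} is a relative of its circuit--quotient lifting.
\citet{LiuWang} use mean-zero mixtures of vertices of sections of $K$ to find
one good model.

Stacking goes back to \citet{Wolpert}, and \citet{Breiman} recommends
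nonnegative coefficients when they are fitted by cross-validation. Our
question concerns approximation on a known dataset, not statistical
estimation. The closest result we know is the bound $1+d/m$ of \citet{DW18} at
budget $d$. Theorem~\ref{thm:av} replaces it by the exact value and gives the
order at every larger budget. \citet{DWH22} construct unbiased estimators with
small excess loss from $O(d\log d+d/\varepsilon)$ examples. Averaging
independent copies of an estimator reduces its variance by the factor $m$. The
second factor $m$ in Theorem~\ref{thm:fr} comes from Lemma~\ref{lem:dich}. We
know of no earlier form of that theorem or of Theorem~\ref{thm:four}. By
contrast, the upper bound \eqref{eq:avub} is a short application of the known
face-splitting lemma.

In general position the right side of the covariance identity is $I_d$. Its
trace then gives the classical loss formula of \citet{EZ60} and \citet{DW18}.
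\citet{RBS} study covariance deficits of volume-sampled least squares. We have
not found the circuit form of the identity in the literature. Its proof uses
the standard mean projection formula \eqref{eq:unbiased}, and
Lemma~\ref{lem:trans} is close in spirit to the exterior-power version of that
formula \citep{KL}.

\section{Obstructions and discussion}\label{sec:discussion}

\paragraph{Obstructions.} Our stacks may use very large coefficients, and we
make no claim of numerical stability. Some growth is unavoidable. Suppose that
full-rank stacks must satisfy $\sum_t|\lambda_t|\le\Lambda$, where
$k,\Lambda\ge1$. Take the block dataset with
$s=\lceil4k\Lambda\rceil\le5k\Lambda$. In at least half of the blocks, the
completing models have total absolute coefficient at most $\frac12$. In such a
block, the residuals of the stack sum to at least $\frac12$ over the at most
$m$ positions omitted by the other models. So $\norm{p(\bar w)}^2\ge1/(4m)$.
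By \eqref{eq:block}, the worst-case ratio is at least $d/(40km\Lambda)$, a
bound that is trivial when $s>d$. Thus, when $km^2\le d$, the quadratic gain
requires $\Lambda=\Omega(m)$.

\paragraph{Discussion.} Three questions remain open. First,
Theorems~\ref{thm:fr} and~\ref{thm:av} determine the ratios for $k\ge1$ only
up to universal constants. Exact values for averages would settle the
conjecture of \citet{Zhang} as the case $m=1$. Second, we have not determined
how fast the excess $\Ffr-1$ decays between $m\approx\sqrt{d/k}$ and $m_0$.
Third, we have not determined the order of $\Fst$ for two or three models.

\paragraph{Conclusion.} At budget $d+k$ with $1\le k<d$, averaging needs on
the order of $d/k$ models to reach a constant risk ratio. Stacking full-rank
models needs on the order of $\sqrt{d/k}$, although it needs just as many
models as averaging for exact recovery. Stacking models that use the
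minimum-norm tie rule removes the loss entirely with four.

\appendix
\section{Three models do not suffice}\label{app:three}

Let $d\ge5k+9$. We prove $\Fst(d,d+k,3)>1$, which completes
Theorem~\ref{thm:four}. Use the axis datasets of Section~\ref{sec:proofs} with
$Q=I_d+\varepsilon aa^\top$ and $a=(1,2,\dots,d)$. Writing $a_Z$ for the
restriction of $a$ to $Z$, extended by zero, we have
\[
u_Z=\one_Z-\beta_Za_Z,\qquad
\beta_Z=\frac{\varepsilon\sum_{j\in Z}j}{1+\varepsilon\sum_{j\in Z}j^2}.
\]

\begin{lemma}\label{lem:indep}
For all small $\varepsilon>0$ the following holds. Each $u_Z$ is positive on
$Z$. Given two or three distinct nonempty sets, at most one of them a
singleton, the corresponding vectors $u_Z$ are linearly independent.
\end{lemma}

\begin{proof}
As $\varepsilon\to0$ we have $u_Z\to\one_Z$. This gives positivity and settles
all cases in which the indicator vectors are independent. Two distinct
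nonempty sets have independent indicators. A dependence among three can
therefore be written as $\one_{Z_3}=\mu_1\one_{Z_1}+\mu_2\one_{Z_2}$ with
$\mu_1,\mu_2>0$. Some index lies in exactly one of $Z_1,Z_2$, so one $\mu_t$
equals $1$. It follows that $Z_3$ is the disjoint union of $Z_1$ and $Z_2$.
Say $|Z_1|\ge2$. A dependence among the $u_{Z_t}$ must involve $u_{Z_3}$. The
vectors $\one$ and $a$ are independent on $Z_1$, so restricting the dependence
to $Z_1$ forces $\beta_{Z_3}=\beta_{Z_1}$. This fails for small $\varepsilon$,
since $\beta_Z/\varepsilon\to\sum_{j\in Z}j$.
\end{proof}

Fix such an $\varepsilon$. The \emph{pattern} of a model consists of $Z$, $J$
and the values $\tau_j\in\{0,1\}$ off $Z\cup J$. For fixed $M$, the models
with a given pattern lie in a flat that does not depend on $\theta$. Its
dimension is
\[
|J|\le\min\{k+|Z|,\ d-|Z|\}\le\frac{d+k}2 .
\]
Call a triple of patterns \emph{thin} if, after reordering, one of the
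following holds. In each case its stacks lie in a proper flat that does not
depend on $\theta$.
\begin{enumerate}
\item $|Z_1|,|Z_2|\le1$. The affine hull of the three flats has dimension at
most $2(k+1)+(d+k)/2+2<d$.
\item The three sets $Z_t$ share an index $j$. By \eqref{eq:axis}, every stack
satisfies $(Q\tau)_j=-M$.
\item $Z_1=Z_2$ and $Z_3=\emptyset$. Put $c=|Z_1|$. By \eqref{eq:axis}, the
affine hull of the first two flats has dimension at most
$\min\{d-c,\ 2k+2c+1\}\le(2d+2k+1)/3$. The third flat adds at most $k+1$, and
the total is less than $d$.
\end{enumerate}
Choose $\theta\in(0,1)^d$ outside these flats for all positive integers $M$.
Also require it to avoid the flats $\aff(G)+\spn\{u_Z,u_{Z'}\}$, where $G$ is
a face of the cube of dimension at most $k$. This excludes only countably many
proper flats.

Suppose $\Fst(d,d+k,3)=1$. For each integer $M$, the optimum $\theta$ is then
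a limit of stacks with a single triple of patterns. That triple is not thin.
Hence one triple that is not thin admits stacks $\bar\tau\to\theta$ along a
sequence $M\to\infty$. There are two cases.

\emph{The sets $Z_t$ are distinct.} Let $\Lambda$ be the sum of $|\lambda_t|$
over the rank-deficient models. At most one model has full rank, so
$\sum_t|\lambda_t|\le1+2\Lambda$. Since $\bar\tau$ is bounded,
\eqref{eq:axis} and Lemma~\ref{lem:indep} give $M\Lambda=O(1+\Lambda)$. Thus
$\Lambda\to0$. One model must then have full rank, and its coefficient tends
to $1$. Consequently $\theta$ lies in one of the flats
$\aff(G)+\spn\{u_Z,u_{Z'}\}$, a contradiction.

\emph{Two of the sets coincide.} Say $Z_1=Z_2=Z$. Since the triple is not
thin, $|Z|\ge2$, and $Z_3$ is nonempty and disjoint from $Z$. Thus
$(Qu_{Z_3})_Z=\kappa a_Z$ with $\kappa=\varepsilon\ip a{u_{Z_3}}>0$. On the
coordinates in $Z$, \eqref{eq:axis} gives
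\[
\frac1M(Q\bar\tau)_Z=-\one+\lambda_3\bigl(\one-\kappa a_Z+O(1/M)\bigr).
\]
The left side tends to zero. But $\one-\kappa a_Z$ is nonzero and is not
parallel to $\one$, so the right side stays away from zero. This contradiction
finishes the proof. \qed

\end{document}
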